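# LOWER BOUNDS AND CONVERSE THEOREMS FOR BOOTSTRAP QUANTILE ESTIMATES UNDER ARBITRARY CONTINUOUS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Let the underlying distribution function $F$ be continuous, with $q$-quantile $\xi$. Asymptotically, the maximum error of the bootstrap quantile estimate is stochastically at least as large as under the Brownian limit of Falk and Reiss. Up to a constant factor and a term $n^{-1/2}$, it is also, with high probability, at least the error of the best centered normal approximation. The second bound persists after smoothing with a compactly supported probability kernel and nonrandom bandwidths tending to zero.

The Brownian limit holds if and only if such smoothing can make the error negligible relative to the nonsmoothed one, and if and only if $F(\xi+t)=q+ct+o(|t|^{3/2})$ with $c>0$. For asymptotically normal sample quantiles we also determine all continuous weak limits of the bootstrap process.

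*Key words and phrases.* Sample quantile, bootstrap process, smoothed bootstrap, lower bound, domain of attraction, Cauchy's functional equation.

## 0. Introduction

Let $F_n$ be the empirical distribution function (df) of independent random variables (rv's) $X_1,\dots,X_n$ with a continuous df $F$. Fix $q\in(0,1)$ and put $\xi:=F^{-1}(q)$, $\xi_n:=F_n^{-1}(q)$. For any df $L$, let $G_{n,L}$ be the df of the sample $q$-quantile of $n$ observations from $L$, centered at $L^{-1}(q)$. The bootstrap of Efron (1979) estimates $G_{n,F}$ by $G_{n,F_n}$. Its error process and maximum error are
$$Z_n:=G_{n,F_n}-G_{n,F},\qquad D_n:=\|Z_n\|,$$
where $\|\cdot\|$ is the supremum norm. Write $\Phi,\varphi$ for the standard normal df and density, $B$ for a two-sided standard Brownian motion, and
$$\sigma:=(q(1-q))^{1/2},\qquad \nu_n:=n^{1/2}/\sigma,\qquad \tau_n:=\sigma^{-1/2}n^{-1/4},\qquad M:=\|\varphi B\|.$$

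Falk and Reiss (1989) proved two results about this error. If $F$ has a density $f$ near $\xi$ which is Hölder continuous of order $\delta>1/2$, and $f(\xi)>0$, then with $s_n=1/(f(\xi)\nu_n)$,
$$\tau_n^{-1}Z_n(s_n\,\cdot)\to_{\mathscr D}\varphi B. \tag{0.1}$$
If $f$ has two continuous derivatives, then resampling from a kernel estimate of $F$ gives an error of smaller order.

Singh (1981) had found the almost sure order of $D_n$, and Falk (1990) obtained its limit law. Faster rates for modified bootstraps are given by Hall, DiCiccio and Romano (1989), for the variance, and by Sakov and Bickel (2000) and Arcones (2003). All these results assume smoothness of $F$. For irregular $F$, Huang, Sen and Shao (1996), Knight (1998) and Sharipov and Wendler (2013) studied the inconsistency of the bootstrap when $\xi_n$ has a nonnormal limit. For the sample mean, Hall (1988) gave necessary and sufficient conditions for bootstrap rates. We know of no such conditions for quantiles.

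Here we assume nothing beyond continuity. Section 1 contains two lower bounds. The first says that no $F$, even one depending on $n$, makes $D_n/\tau_n$ asymptotically smaller in law than $M$. The second holds for every $n$ and bounds the error from below by that of the best centered normal approximation, up to a constant factor and a term $n^{-1/2}$. It holds at $F$ itself for the bootstrap, with or without kernel smoothing at a small nonrandom bandwidth. For an arbitrary estimator it holds somewhere in an $n^{-1/2}$-neighborhood of $F$.

In Section 2 we deduce that the two conclusions of Falk and Reiss are equivalent. The Brownian limit holds precisely when smoothing can make the error negligible relative to $D_n$, and both hold precisely when
$$F(\xi+t)=q+ct+o(|t|^{3/2})\quad\text{as }t\to0,\text{ for some }c>0. \tag{0.2}$$
In Section 3 we find every continuous process that can replace $\varphi B$ in (0.1) under any norming of the error, provided $(\xi_n-\xi)/s_n$ is asymptotically standard normal.

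The conditioning on $\xi_n$ is taken from Falk and Reiss (1989). That a sampling distribution must be stable under contiguous perturbations in order to be estimable is a familiar principle [Beran (1997), Leeb and Pötscher (2008)]. We make it quantitative through a stability lemma for Cauchy's equation, in the spirit of Hyers (1941), in which the equation is assumed only for a set of shifts of positive measure.

## 1. Two lower bounds

The kernel $K$ is a df concentrated on $[-1,1]$, and the bandwidth $\alpha_n\ge0$ is nonrandom. Put
$$\hat F_n(t):=\int F_n(t-\alpha_nv)\,K(dv),\qquad \hat D_n:=\|G_{n,\hat F_n}-G_{n,F}\|,$$
so that $\hat D_n=D_n$ if $\alpha_n=0$. Further, let
$$\Delta_n:=\inf_{c>0}\|G_{n,F}-\Phi(c\,\cdot)\|,\qquad \mathscr N_n(F):=\{\tilde F\ll F:\ |d\tilde F/dF-1|\le n^{-1/2}\}.$$
The letter $C$ denotes constants that may change from line to line.

Let $U_{m:n}$ be the $m$th of $n$ uniform order statistics, where $m=\lceil nq\rceil$. Then $G_{n,L}(t)=P\{U_{m:n}\le L(L^{-1}(q)+t)\}$. The Berry–Esseen bound for $U_{m:n}$ [Reiss (1974)] therefore gives, uniformly in $L$ and $t$,
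$$G_{n,L}(t)=\Phi\big(\nu_n\{L(L^{-1}(q)+t)-q\}\big)+O(n^{-1/2}). \tag{1.1}$$

**1.2 THEOREM.** *For every $z>0$, with the supremum taken over all continuous df's,*
$$\lim_{n\to\infty}\sup_F P\{D_n\le z\tau_n\}=P\{M\le z\}.$$

**1.3 THEOREM.** *Let $\eta\in(0,1)$ and $q_0:=\min(q,1-q)/4$. There are constants $C_1=C_1(q,\eta)$ and $C_2=C_2(q)$ such that the following holds for every $n$ and every continuous $F$.*

(i) *If $\sup_t\{F(t+2\alpha_n)-F(t)\}\le q_0$, then*
$$P\{\hat D_n\ge \Delta_n/C_1-n^{-1/2}\}\ge1-\eta.$$

(ii) *For every estimator $\Gamma_n$, even one depending on $F$, there is an $\tilde F\in\mathscr N_n(F)$ with*
$$P_{\tilde F}\{\|\Gamma_n-G_{n,\tilde F}\|\ge \Delta_n/C_2-n^{-1/2}\}\ge2/5.$$

We first split $Z_n$ into two independent parts. Take $X_i=F^{-1}(U_i)$ with uniform $U_i$, and define
$$R_n(t):=\nu_n\{F(\xi+t)-q\},\qquad V_n:=R_n(\xi_n-\xi)=\nu_n(U_{m:n}-q),$$
$$x_n(t):=R_n(\xi_n-\xi+t)-V_n,\qquad d_n(t):=\Phi(x_n(t))-\Phi(R_n(t)).$$
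The functions $x_n$ and $d_n$ depend on the sample only through $V_n$.

**1.4 LEMMA.** *For each $n$ one can construct $B$, independent of $V_n$, such that*
$$\nu_n\{F_n(\xi_n+t)-q\}=x_n(t)+\tau_nB(x_n(t))+O_P(n^{-1/2}\log n) \tag{1.5}$$
*uniformly for $|x_n(t)|\le\log n$, and*
$$Z_n(t)=d_n(t)+\tau_n(\varphi B)(x_n(t))+O_P(n^{-1/2}\log n) \tag{1.6}$$
*uniformly in $t$. The remainders are also uniform in $F$.*

**PROOF.** Put $p:=U_{m:n}$ and let $E_n$ be the empirical df of the $U_i$. Then $F_n(\xi_n+t)=E_n(p+x_n(t)/\nu_n)$. The points $(U_{i:n}-p)/(1-p)$, $i>m$, and $(p-U_{i:n})/p$, $i<m$, form two ordered uniform samples, independent of each other and of $p$ [cf. Falk and Reiss (1989), Lemma 1.4].

Let $\bar E$ be the empirical df of the first sample, which has size $k=n-m$. By Komlós, Major and Tusnády (1975), it can be coupled with a Brownian motion $W$ so that
$$\sup_{0\le s\le 1}\big|k(\bar E(s)-s)-k^{1/2}(W(s)-sW(1))\big|=O_P(\log n).$$
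For $0\le x\le\log n$ and $s=x/(\nu_n(1-p))$ we obtain, since $p-q=O_P(n^{-1/2})$,
$$\nu_n\{E_n(p+x/\nu_n)-q\}=\nu_n(k/n)\bar E(s)+O(n^{-1/2})=x+q^{-1/2}W(s)+O_P(n^{-1/2}\log n).$$
Replacing $p$ by $q$ changes $s$ by $O_P(n^{-1}\log n)$. By Lévy's modulus of continuity, it changes $W(s)$ by $O_P(n^{-1/2}\log n)$. The equation $\tau_nB(x)=q^{-1/2}W(x/(\nu_n(1-q)))$ defines a standard Brownian motion on $[0,\infty)$. The second sample gives the negative half in the same way. This proves (1.5).

For $|x_n(t)|\le\log n$, (1.6) follows from (1.1), Taylor's formula and $\max_{|x|\le\log n}B(x)^2=O_P(\log n)$. For the other $t$ it follows by monotonicity of $E_n$. □

**PROOF OF THEOREM 1.2.** Put $N:=\varphi B$. The support of $N$ consists of all continuous functions vanishing at $0$ and $\pm\infty$. Thus $P\{M\le z\}$ is positive for $z>0$. Being log-concave in $z$, it is continuous there. If $F$ is uniform, then $\|d_n\|=O_P(n^{-1})$, and (1.6) gives $P\{D_n\le z\tau_n\}\to P\{M\le z\}$.

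For the upper bound we use a strict form of the inequality of Anderson (1955). Let $T\subset\mathbb R\setminus\{0\}$ be finite, $g\colon T\to\mathbb R$, and $|g(x_0)|\ge a\ge0$ for some $x_0\in T$. Then
$$P\Big\{\max_T|N+g|\le z\Big\}\le E\Big[1\big\{\max_T|N|\le z\big\}\,e^{-(N(x_0)-z+a)_+^2/2}\Big]. \tag{1.7}$$
To see this, assume by symmetry that $g(x_0)\ge a$, and let $\gamma$ be the density of $(N(x))_{x\in T}$. Since $\operatorname{Var}N(x_0)\le1$, we have for $v=(w+w')/2$
$$(\gamma(w)\gamma(w'))^{1/2}\le\gamma(v)\,e^{-(v(x_0)-w(x_0))^2/2}.$$
If $\max|w+g|\le z$ and $\max|w'-g|\le z$, then $\max|v|\le z$ and $w(x_0)\le z-a$. The two sets of $w$ and $w'$ have equal probability. Now (1.7) follows from the Prékopa–Leindler inequality [Prékopa (1973)], which states that $f_0((w+w')/2)\ge(f_1(w)f_2(w'))^{1/2}$ for all $w,w'$ implies $\int f_0\ge(\int f_1\int f_2)^{1/2}$.

For $a>0$ define
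$$\delta_n:=\sup\{|d_n(t)|:1\le x_n(t)\le12\},$$
$$\chi(z,a):=\min_{1\le x\le12}E\Big[1\{M\le z\}\big(1-e^{-(N(x)-z+a/2)_+^2/2}\big)\Big].$$
The support property and continuity in $x$ give $\chi(z,a)>0$. We claim that, uniformly in $F$,
$$P\{D_n\le z\tau_n\}\le P\{M\le z\}-\chi(z,a)\,P\{\delta_n>a\tau_n\}+o(1). \tag{1.8}$$

Fix $L\ge12$ and $z<z'<z+a/2$, and condition on $V_n$. Outside an event whose probability tends to zero and does not depend on $F$, each $x\in[-L,L]$ equals $x_n(t(x))$ for some $t(x)$. Put $g(x):=d_n(t(x))/\tau_n$. If $\delta_n>a\tau_n$, we can arrange that $|g(x_0)|>a$ for some $x_0\in[1,12]$.

Apply (1.7) with $z'$, taking $0$ in place of $a$ if $\delta_n\le a\tau_n$, and let $T$ increase to a dense subset of $[-L,L]$. The conditional probability that $\|d_n+\tau_nN\circ x_n\|\le z'\tau_n$ is then at most
$$P\Big\{\max_{|x|\le L}|N(x)|\le z'\Big\}-\chi(z,a)\,1\{\delta_n>a\tau_n\}.$$
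Use (1.6) and let $n\to\infty$, $L\to\infty$ and $z'\downarrow z$, in this order. This gives (1.8) and the theorem. □

Theorem 1.3 rests on two deterministic lemmas. Let $\mathscr R$ be the class of continuous nondecreasing functions $R$ on $\mathbb R$ with $R(0)=0$ whose range contains $[-20,20]$. Note that $R_n\in\mathscr R$ for $n\ge n_0(q)$. For $R\in\mathscr R$ put
$$I(R):=\{t:|R(t)|\le3\},\qquad \omega(R):=\min_{c>0}\max_{t\in I(R)}|R(t)-ct|\le3.$$
We shall often use that $|\Phi(x)-\Phi(y)|\le\varepsilon$ and $|y|\le20$ imply $|x-y|\le C\varepsilon$ when $\varepsilon$ is small. In the two lemmas all constants depend only on $\eta$, and $\varepsilon$ may be assumed small in terms of $\eta$.

**1.9 LEMMA.** *Let $R\in\mathscr R$, and let $A\subset[0,1]$ be compact with Lebesgue measure at least $\eta>0$. Suppose that for each $u\in A$ there is a $y_u$ with*
$$|R(t+y_u)-R(t)-u|\le\varepsilon,\qquad t\in I(R). \tag{1.10}$$
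*Then $\omega(R)\le C\varepsilon$.*

**PROOF.** Let $w:=\max A\ge\eta$ and $\ell:=R(y_w)$. Then $|\ell-w|\le\varepsilon$, so $y_w>0$. Rescale $t$ so that $y_w=\ell$. Let $Q$ be the continuous $\ell$-periodic function equal to $R(t)-t$ on $[0,\ell]$. Then $t+Q(t)$ is nondecreasing.

A step of length $\ell$ inside $I(R)$ changes $R(t)-t$ by at most $2\varepsilon$. It raises $R$ by at least $\eta/2$, so at most $12/\eta$ consecutive steps are possible. Hence
$$R(t)=t+Q(t)+O(\varepsilon),\qquad t\in I(R).$$
For $u\in A$ and $t\in[0,\ell]$, (1.10) shows that $t+y_u\in I(R)$. Therefore
$$Q(t+y_u)-Q(t)+y_u-u=O(\varepsilon).$$
Integration over a period gives $y_u=u+O(\varepsilon)$, and then $\|Q(\cdot+y_u)-Q\|=O(\varepsilon)$.

The image of $A$ in the circle $\mathbb R/\ell\mathbb Z$ has normalized Haar measure at least $\eta/4$. For nonempty compact subsets of the circle this measure satisfies $\mu(A_1+A_2)\ge\min(1,\mu(A_1)+\mu(A_2))$ [Raikov's inequality; see Kneser (1956)]. So the sum of $k=\lceil4/\eta\rceil$ copies of the image is compact and of full measure, and is thus the whole circle.

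Consequently, every real number is within $O(\varepsilon)$ of a point $s=y_{u_1}+\dots+y_{u_k}+j\ell$ with $u_i\in A$, $j\in\mathbb Z$. At such points $Q(s)=O(\varepsilon)$. Every $t$ lies between two of them at distance $O(\varepsilon)$. Monotonicity of $t+Q(t)$ now gives $\|Q\|=O(\varepsilon)$. □

**1.11 LEMMA.** *Let $R\in\mathscr R$, let $S$ be any real function, and let $A$ be compact with diameter at most $1$ and measure at least $\eta>0$. Suppose that for each $u\in A$ there is a $y_u$ with*
$$\sup_t|\Phi(S(y_u+t)-u)-\Phi(R(t))|\le\varepsilon. \tag{1.12}$$
*Then $\inf_{c>0}\|\Phi\circ R-\Phi(c\,\cdot)\|\le C\varepsilon$.*

**PROOF.** Translating $S$ in both coordinates, we may assume $\min A=0$ and $y_0=0$. For $t\in I(R)$, (1.12) gives $S(y_u+t)=R(t)+u+O(\varepsilon)$. The case $u=0$ then gives $R(y_u+t)=S(y_u+t)+O(\varepsilon)$. So Lemma 1.9 applies, and after rescaling, $R(t)=t+O(\varepsilon)$ on $I(R)\supset[-5/2,5/2]$. Moreover, $w:=\max A$ and $y:=y_w$ satisfy $y=w+O(\varepsilon)$.

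It remains to bound $e(t):=|\Phi(R(t))-\Phi(t)|$ in the tails. For $a,b\ge0$,
$$|\Phi(a+w)-\Phi(b+w)|\le\vartheta\,|\Phi(a)-\Phi(b)|,\qquad\vartheta:=\exp(-\eta^2/2)<1.$$
Let $t\ge1$ and $a:=S(t+y)-w$. By (1.12), $|\Phi(a)-\Phi(R(t))|\le\varepsilon$, so that $a\ge0$. Also $|\Phi(a+w)-\Phi(R(t+y))|\le\varepsilon$. Taking $b=t$ we get
$$e(t+y)\le\vartheta e(t)+C\varepsilon.$$
For $t\le-1$, the choice $a=-S(t)$, $b=-t$ gives $e(t-y)\le\vartheta e(t)+C\varepsilon$ in the same way. Since $e\le C\varepsilon$ on $[-5/2,5/2]$, induction completes the proof. □

**PROOF OF THEOREM 1.3.** Put $\varepsilon:=\Delta_n/C_i-n^{-1/2}$, where $i=1$ or $2$. We may assume $\varepsilon>0$, which for large $C_i$ forces $n$ to be large. We show that failure of the assertion implies $\Delta_n\le C(\varepsilon+n^{-1/2})$ with $C$ independent of $C_i$. This is a contradiction once $C_i>C$. Choose $t_1<t_2$ with $F(t_1)=q-2q_0$ and $F(t_2)=q+2q_0$.

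(i) Suppose $P\{\hat D_n<\varepsilon\}>\eta$. Choose $\lambda=\lambda(\eta)$ so that $\Omega:=\{\|F_n-F\|\le\lambda n^{-1/2}\}$ has probability at least $1-\eta/2$. Call the observations in $(t_1,t_2]$ central, and put $J:=nF_n(t_1)$.

There is a configuration of the central observations, with at least $n/4$ observations noncentral, given which $\Omega\cap\{\hat D_n<\varepsilon\}$ has probability at least $\eta/2$. Fix it. Conditionally, $J$ is binomial with success probability $(q-2q_0)/(1-4q_0)$, so its atoms are at most $Cn^{-1/2}$. Hence $J$ takes at least $n^{1/2}/C$ different values on $\Omega\cap\{\hat D_n<\varepsilon\}$.

On $[t_1+\alpha_n,t_2-\alpha_n]$ we have $\hat F_n=J/n+T$, where the function $T$ is determined by the central observations. Extend $T$ constantly beyond both endpoints, and put
$$S:=\nu_n(T-q),\qquad u:=-\nu_nJ/n.$$
On $\Omega$, the bandwidth condition gives $\hat F_n(t_1+\alpha_n)\le F_n(t_1+2\alpha_n)\le q-q_0/2$, and likewise $\hat F_n(t_2-\alpha_n)\ge q+q_0/2$. Thus
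$$\|\Phi(\nu_n(\hat F_n-q))-\Phi(S-u)\|\le\Phi(-\nu_nq_0/2).$$
By (1.1), each of the above values of $J$ yields a $u$ satisfying (1.12), with $R=R_n$, $y_u=\hat F_n^{-1}(q)$ and the bound $\varepsilon+Cn^{-1/2}$. With a larger $C$, the same $y_u$ serves for all points of $[u,u+\nu_n/n]$.

These intervals have total length at least $1/C$ and lie in an interval of length $C$. Intersect their union with a suitable closed unit interval. Lemma 1.11 and (1.1) then give $\Delta_n\le C(\varepsilon+n^{-1/2})$.

(ii) For $0\le u\le q_0$, let $F^u$ have $F$-density
$$1-\frac{u}{\nu_nF(t_1)},\qquad 1,\qquad 1+\frac{u}{\nu_n(1-F(t_2))}$$
on $(-\infty,t_1]$, $(t_1,t_2]$ and $(t_2,\infty)$, respectively. This density is within $n^{-1/2}/4$ of $1$. So $F^u\in\mathscr N_n(F)$, and by the chi-square bound the laws of the sample under $F^u$ and $F$ have variational distance at most $(e^{1/16}-1)^{1/2}/2<1/5$.

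If (ii) fails, then for every $u$ the event $\{\|\Gamma_n-G_{n,F^u}\|<\varepsilon\}$ has $F^u$-probability above $3/5$, and hence $F$-probability above $2/5$. It therefore meets the corresponding event for $u=0$. Consequently $\|G_{n,F^u}-G_{n,F}\|<2\varepsilon$ for all $u$.

Since $F^u=F-u/\nu_n$ on $[t_1,t_2]$, (1.1) gives
$$G_{n,F^u}(t)=\Phi(R_n(y_u+t)-u)+O(n^{-1/2}),\qquad y_u:=(F^u)^{-1}(q)-\xi.$$
Apply Lemma 1.11 with $S=R=R_n$ and $A=[0,q_0]$. □

## 2. The Brownian limit and the gain from smoothing

In this section $K$ is fixed and has, in addition, mean zero and a Lipschitz density $k$ on $\mathbb R$. Weak convergence of processes refers to the Skorohod topology on every interval $[-L,L]$. For continuous processes with a continuous limit it is the same as weak convergence in $C(\mathbb R)$, with the topology of locally uniform convergence.

**2.1 THEOREM.** *For a continuous df $F$ the following are equivalent.*

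(i) *Condition (0.2) holds.*

(ii) *There are $s_n>0$ such that $(\xi_n-\xi)/s_n$ is asymptotically standard normal and (0.1) holds.*

(iii) *$P\{D_n\le z\tau_n\}\to P\{M\le z\}$ for at least one $z>0$.*

(iv) *$\hat D_n/D_n\to0$ in probability for some nonrandom bandwidths $\alpha_n\to0$.*

(v) *For some estimators $\Gamma_n$, the ratio $\|\Gamma_n-G_{n,\tilde F}\|/\|G_{n,F_n}-G_{n,\tilde F}\|$ tends to zero in $\tilde F$-probability, uniformly for $\tilde F\in\mathscr N_n(F)$.*

*Under (i), one may take $s_n=1/(c\nu_n)$, and (iii) holds for all $z$. If (i) fails, there is a subsequence, depending only on $F$ and $q$, along which $n^{-1/4}=O(\Delta_n)$ and $D_n=O_P(\Delta_n)$.*

Thus attaining the bound of Theorem 1.2 at a single point already forces $F$ to be differentiable at $\xi$ and the whole process to converge.

Put $I_n:=I(R_n)$ and $\omega_n:=\omega(R_n)$. Choose $a_n>0$ with $|R_n(t)-t/a_n|\le\omega_n$ on $I_n$, and let $c_n:=1/(\nu_na_n)$. By (1.1),
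$$\omega_n\le C(\Delta_n+n^{-1/2}). \tag{2.2}$$
The next three lemmas relate $\omega_n$ to the rv $\delta_n$ of (1.8), to $F$, and to $D_n$.

**2.3 LEMMA.** *There is a $p_0>0$ such that, for large $n$, $P\{\delta_n>\varepsilon\}\le p_0$ implies $\omega_n\le C\varepsilon$.*

**PROOF.** Take $p_0:=(\Phi(-6)-\Phi(-7))/3$ and assume $\varepsilon$ small. The rv $V_n$ is asymptotically standard normal, and its density is bounded on $[-7,-6]$ uniformly in $n$. So there is a compact $A\subset[-7,-6]$ of measure at least $1/C$ such that $\delta_n\le\varepsilon$ when $V_n\in A$.

For $v\in A$ let $y_v$ be the corresponding value of $\xi_n-\xi$. Then
$$R_n(y_v+t)-v=R_n(t)+O(\varepsilon)$$
whenever the left side lies in $[1,12]$. By monotonicity, this includes all $t$ with $R_n(t)\in[2,11]$.

Let $v_0:=\min A$, $s\in I_n$ and $t:=s-y_{v_0}$. Since $R_n(s)-v_0\in[3,10]$, we get $R_n(t)=R_n(s)-v_0+O(\varepsilon)\in[2,11]$. Hence
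$$R_n(s+y_v-y_{v_0})=R_n(s)+v-v_0+O(\varepsilon),\qquad v\in A,$$
and Lemma 1.9 applies. □

**2.4 LEMMA.** (a) *If $\gamma>0$ and $\omega_n=O(n^{-\gamma})$, then $F(\xi+t)=q+ct+O(|t|^{1+2\gamma})$ for some $c>0$. The same holds with $o$ in both places.*

(b) *Let $p>0$. Suppose that, along a subsequence, $n^{-1}\le\varepsilon_n\to0$ and $\omega_j\le(n/j)^p\varepsilon_n$ for $n^{1/2}\le j\le n$. Then for large $n$ in that subsequence,*
$$|R_n(a_nx)-x|\le C\varepsilon_n(1+|x|)^{1+2p},\qquad|x|\le\log(1/\varepsilon_n).$$

**PROOF.** Let $j\le n\le4j$. Then $R_n=(n/j)^{1/2}R_j$ and $I_n\subset I_j$. At a point where $R_n(t)=3$ we have $|\nu_nc_nt-3|\le\omega_n$ and $|\nu_nc_jt-3|\le2\omega_j$. Thus, if $\omega_j,\omega_n\le1$,
$$|\log(c_n/c_j)|\le C(\omega_j+\omega_n). \tag{2.5}$$

(a) Summing (2.5) along powers of $4$ gives $c_n=c+O(n^{-\gamma})$ with $0<c<\infty$. So $R_n(t)=\nu_nct+O(n^{-\gamma})$ for $\nu_nc|t|\le2$. Given a small $t\ne0$, choose $n$ with $1\le\nu_nc|t|\le2$ and divide by $\nu_n$. The argument for $o$ is identical.

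(b) Let $i\ge0$ be the least integer with $|x|\le2^i$, and put $j_l:=\lceil4^{-l}n\rceil$ for $0\le l\le i$. Uniformly in the range considered, $j_l\ge n^{1/2}$, $n/j_l\sim4^l$ and $\omega_{j_l}\le4^{lp}\varepsilon_n\to0$. For $j=j_i$, (2.5) gives $c_j/c_n=1+O(4^{ip}\varepsilon_n)$. It follows that $|a_nx|/a_j\le1+o(1)$, so $a_nx\in I_j$. Therefore
$$|R_n(a_nx)-(c_j/c_n)x|\le(n/j)^{1/2}\omega_j\le2^{i(1+2p)}\varepsilon_n,$$
and the assertion follows. □

**2.6 LEMMA.** *Let $s_n>0$, $n^{-1/2}\le\varepsilon_n\to0$ and $L_n:=\log(1/\varepsilon_n)$. Suppose that, along a subsequence,*
$$|R_n(s_nx)-x|\le C\varepsilon_n(1+x^2),\qquad|x|\le L_n.$$
*Then, along that subsequence,*
$$\sup_{|x|\le L_n/3}|x_n(s_nx)-x|/(1+x^2)=O_P(\varepsilon_n), \tag{2.7}$$
*and both $\Phi(x_n(s_n\cdot))$ and $\Phi(R_n(s_n\cdot))$ are uniformly within $O_P(\varepsilon_n)$ of $\Phi$. In particular, $\|d_n\|=O_P(\varepsilon_n)$ and $D_n=O_P(\varepsilon_n+\tau_n)$. These conclusions hold uniformly when $F$ is replaced by $\tilde F\in\mathscr N_n(F)$.*

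**PROOF.** For bounded $y$, the function $r_y(x):=R_n(s_n(y+x))-R_n(s_ny)$ satisfies the assumed bound for $|x|\le L_n-|y|$, with a larger constant. Since $V_n=O_P(1)$, the rv $y=(\xi_n-\xi)/s_n$ is $O_P(1)$. For this $y$ we have $r_y=x_n(s_n\cdot)$, which gives (2.7).

If a nondecreasing function $r$ satisfies $|r(x)-x|\le\varepsilon(1+x^2)\le1$ on $[-L,L]$, then the mean value theorem and monotonicity give
$$\|\Phi\circ r-\Phi\|\le C\varepsilon+\Phi(1-L). \tag{2.8}$$
Together with (1.6), this yields the other conclusions.

For $\tilde F\in\mathscr N_n(F)$ put $y:=(\tilde F^{-1}(q)-\xi)/s_n$. Then $|R_n(s_ny)|\le1/\sigma$, so $y$ is bounded. The analogue of $R_n(s_nx)$ for $\tilde F$ is $r_y(x)(1+O(n^{-1/2}))$. It satisfies the assumed bound for $|x|\le L_n/2$, which suffices for the preceding argument. □

**PROOF OF THEOREM 2.1.** *(i) implies (ii) and (iii).* Under (i), Lemma 2.6 applies with $s_n=1/(c\nu_n)$ and some $\varepsilon_n=o(\tau_n)$. In particular, $(\xi_n-\xi)/s_n$ is asymptotically standard normal. Since $(\varphi B)\circ\Phi^{-1}$ is uniformly continuous, (1.6) gives
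$$\|\tau_n^{-1}Z_n(s_n\cdot)-\varphi B\|=o_P(1).$$

*(i) implies (iv) and (v).* Keep $s_n$ and $\varepsilon_n$. By (1.5), (2.7) and the modulus of continuity of $B$,
$$\nu_n\{F_n(\xi_n+s_nx)-q\}=x+\tau_nB(x)+o_P(\tau_n)(1+x^2),\qquad|x|\le L_n/3.$$
Fix $\beta\ge1$, take $\alpha_n=\beta s_n$ and put $B_\beta(x):=\int B(x-\beta v)k(v)\,dv$. As $K$ has mean zero,
$$\nu_n\{\hat F_n(\xi_n+s_nx)-q\}=x+\tau_nB_\beta(x)+o_P(\tau_n)(1+x^2),\qquad|x|\le L_n/4.$$
The left side vanishes at $\hat x:=(\hat F_n^{-1}(q)-\xi_n)/s_n$, and $|\hat x|\le1$ with probability tending to one. With $\Lambda:=\sup_x|B(x)|(1+|x|)^{-3/4}<\infty$ we have
$$|B_\beta'(x)|=\beta^{-1}\Big|\int B(x-\beta v)k'(v)\,dv\Big|\le C\Lambda\beta^{-1/4}(1+|x|).$$
Subtracting the expansions at $\hat x+x$ and $\hat x$, we find for $|x|\le L_n/5$
$$\big|\nu_n\{\hat F_n(\hat F_n^{-1}(q)+s_nx)-q\}-x\big|\le\tau_n\big(C\Lambda\beta^{-1/4}+o_P(1)\big)(1+x^2).$$
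By (1.1) and (2.8), $\hat D_n/\tau_n\le C\Lambda\beta^{-1/4}+o_P(1)$.

If $\beta=\beta_n\to\infty$ slowly enough, then $\alpha_n\to0$ and $\hat D_n=o_P(\tau_n)$. On the other hand, $\tau_n/D_n=O_P(1)$ by Theorem 1.2. All these estimates are uniform over $\mathscr N_n(F)$. This proves (iv), and also (v) with $\Gamma_n=G_{n,\hat F_n}$.

*(iii) implies (i).* By (1.8), $\delta_n=o_P(\tau_n)$. Lemma 2.3 gives $\omega_n=o(n^{-1/4})$, and Lemma 2.4(a) gives (i).

*(ii) implies (i).* By (1.1), asymptotic normality means that $R_n(s_nx)\to x$ locally uniformly. Then $x_n(s_nx)\to x$ locally uniformly in probability. By (1.6),
$$\tau_n^{-1}Z_n(s_n\cdot)=\tau_n^{-1}d_n(s_n\cdot)+\varphi B+o_P(1) \tag{2.9}$$
locally uniformly. The first two terms on the right are independent and continuous. By (0.1), the first is tight in $C(\mathbb R)$, and characteristic functions show that each of its weak limits is zero. So again $\delta_n=o_P(\tau_n)$, and (i) follows as before.

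*The case where (i) fails.* By Lemma 2.4(a), there is a $\theta>0$ with $\omega_l\ge\theta l^{-1/4}$ for infinitely many $l$. We construct a subsequence along which $n^{-1/4}=O(\omega_n)$ and the nonsmoothed error is $O_P(\omega_n)$, uniformly over $\mathscr N_n(F)$.

If $\omega_n\not\to0$, this is trivial. Otherwise, for each such $l$, let $n$ maximize $n^{1/2}\omega_n$ over $n_0\le n\le l$. Then $n^{1/2}\omega_n\ge\theta l^{1/4}$. Hence $n\to\infty$ with $l$, and $\omega_n\ge\theta n^{-1/4}$. Moreover, $\omega_j\le(n/j)^{1/2}\omega_n$ for $n_0\le j\le n$. Lemma 2.4(b) with $p=1/2$, followed by Lemma 2.6 with $\varepsilon_n=\omega_n$, gives the required bound.

Along this subsequence $\omega_n=O(\Delta_n)$ by (2.2), which proves the last assertion of the theorem. The two parts of Theorem 1.3 now exclude (iv) and (v), respectively. The bandwidth condition in part (i) holds for large $n$ because $F$ is uniformly continuous. □

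The same lemmas identify the distributions for which a given rate is attained.

**2.10 COROLLARY.** *Let $F$ be continuous and $0<\gamma\le1/4$. The following are equivalent.*

(i) *$F(\xi+t)=q+ct+O(|t|^{1+2\gamma})$ for some $c>0$.*

(ii) *$D_n=O_P(n^{-\gamma})$.*

(iii) *$\liminf_nP\{\hat D_n\le Cn^{-\gamma}\}>0$ for some $C$ and some nonrandom $\alpha_n\to0$.*

**PROOF.** Lemma 2.6 shows that (i) implies (ii), and (ii) implies (iii) with $\alpha_n=0$. Under (iii), Theorem 1.3(i) with small $\eta$ gives $\Delta_n=O(n^{-\gamma})$. Now use (2.2) and Lemma 2.4(a). □

## 3. The possible limit processes

By Theorem 1.3, $D_n\to0$ in probability forces $\Delta_n\to0$. Asymptotic normality of $\xi_n$, which we now assume, is therefore necessary for consistency of the bootstrap. The norming $b_n$ of the error is arbitrary.

**3.1 THEOREM.** *Let $F$ be continuous, let $s_n,b_n>0$, and let $(\xi_n-\xi)/s_n$ be asymptotically standard normal. Suppose that $b_nZ_n(s_n\cdot)\to_{\mathscr D}Z$, where $Z$ has continuous paths and is not almost surely zero.*

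*Then $b_n$ is regularly varying with index $\rho/2$ for some $\rho\in[0,1/2]$, and $b_n\tau_n\to\kappa<\infty$, where $\kappa=0$ unless $\rho=1/2$. The process $Z$ is distributed as*
$$\varphi(x)\{\kappa B(x)+h(V+x)-h(V)-h(x)\},\qquad x\in\mathbb R,$$
*where $V$ is standard normal and independent of $B$, and, for some real $A_1,A_2$,*
$$h(x)=\begin{cases}A_1x_+^{1+\rho}+A_2x_-^{1+\rho},&\rho>0,\\ A_1x\log|x|+A_2|x|,&\rho=0.\end{cases}$$
*Conversely, every nonzero process of this form occurs for some continuous $F$.*

Functions of this kind are familiar from second-order regular variation [de Haan and Stadtmüller (1996)]. Here no regular variation is assumed.

**PROOF.** *Step 1: compactness.* Since $R_n(s_nx)\to x$ locally uniformly, we have $\omega_n\to0$ and $a_n/s_n\to1$. As $Z$ is continuous, we may take $s_n=a_n$.

Representation (2.9) is available, since it used only asymptotic normality. It shows that $Z_n(a_n\cdot)\to0$, so $b_n\to\infty$. By independence, its right side cannot tend to zero at $x=1$ along any subsequence. So $\kappa_n:=b_n\tau_n$ is bounded, and $b_nd_n(a_n\cdot)$ is tight in $C(\mathbb R)$. Lemma 2.3 yields
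$$\omega_n\le C/b_n. \tag{3.2}$$
Put $Y_n:=(\xi_n-\xi)/a_n$ and
$$h_n(x):=b_n\{R_n(a_nx)-x\},\qquad H_n(x):=h_n(Y_n+x)-h_n(Y_n)-h_n(x).$$
By the mean value theorem, $b_nd_n(a_nx)=(\varphi(x)+o_P(1))H_n(x)$ locally uniformly. Thus $H_n$ is tight in $C(\mathbb R)$ and $\kappa_nB+H_n\to_{\mathscr D}Z/\varphi$.

By (3.2), the $h_n$ are uniformly bounded on $[-2,2]$. Given $L$, tightness provides for each large $n$ a value $y\in[1,2]$ and a value $y\in[-2,-1]$ such that $|h_n(y+x)-h_n(y)-h_n(x)|\le C_L$ for $|x|\le L$. By iteration, the $h_n$ are uniformly bounded on $[-L,L]$.

Every subsequence therefore has a further subsequence along which $\kappa_n\to\kappa$, $H_n\to_{\mathscr D}H$, and $h_n\to h$ in the weak-star sense in $L^\infty[-L,L]$ for all $L$. Call any such $h$ a *limit*. Then $Z/\varphi$ is distributed as $\kappa B+H$, with independent summands.

*Step 2: $\kappa$ and the law of $H$ are unique.* Let $\psi$ be smooth with compact support and $\int\psi=0$. Put
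$$h^\psi(v):=\int\psi(x)\{h(v+x)-h(x)\}\,dx.$$
This function is smooth, and $h_n^\psi\to h^\psi$ locally uniformly. Since $\int\psi H_n=h_n^\psi(Y_n)$, we have, jointly in $\psi$,
$$\int\psi H=_{\mathscr D}h^\psi(V). \tag{3.3}$$
As $H$ is continuous and $H(0)=0$, (3.3) determines the law of $H$ from $h$.

Suppose that two subsequences give $(\kappa,H)$ and $(\tilde\kappa,\tilde H)$ with $\kappa\ge\tilde\kappa$. Dividing characteristic functions, we get
$$\tilde H=_{\mathscr D}(\kappa^2-\tilde\kappa^2)^{1/2}B+H.$$
If $\kappa>\tilde\kappa$, then $(\int\psi_1\tilde H,\int\psi_2\tilde H)$ has a density in the plane for linearly independent $\psi_1,\psi_2$. But by (3.3) this vector lies on a smooth curve. Hence $\kappa=\tilde\kappa$ and $H=_{\mathscr D}\tilde H$.

If $H=0$, then $\kappa>0$, and the assertion holds with $\rho=1/2$ and $A_1=A_2=0$. Assume from now on that $H$ is not almost surely zero. By (3.3), no limit is affine.

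*Step 3: change of sample size.* Let $n$ and $j=j(n)$ run through sequences with $j/n\to\lambda^2$, where $0<\lambda<\infty$. By (2.5), $a_j/a_n\to1/\lambda$. From the definitions,
$$h_j(x)=\frac{b_j}{b_n}\,\frac{\nu_j}{\nu_n}\,h_n(xa_j/a_n)+\text{a linear function of }x.$$
Pass to a subsequence along which $h_n\to h$, $h_j\to g$ and $b_j/b_n\to\beta\in[0,\infty]$. Take second derivatives in the sense of distributions. Since $h''\ne0$ and $g''\ne0$, we find $0<\beta<\infty$ and
$$g(x)=\beta\lambda\,h(x/\lambda)+\text{an affine function of }x. \tag{3.4}$$
In particular, $b_n/b_j$ is bounded for $n/4\le j\le n$. So for some $p>0$,
$$b_n/b_j\le C(n/j)^p,\qquad j\le n. \tag{3.5}$$
By (3.2) and Lemma 2.4(b), every limit satisfies $|h(x)|\le C(1+|x|)^{1+2p}$ almost everywhere.

*Step 4: identification.* Let $u$ be the difference of two limits. Taking expectations in (3.3) shows that $u*\varphi-u$ is constant almost everywhere. The Fourier transform of the tempered distribution $u$ is therefore supported at $0$, so $u$ is a polynomial. Constancy of $u*\varphi-u$ forces its degree to be at most $2$.

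It follows that $\beta$ in (3.4) depends only on $\lambda$. Indeed, all limits have the same third derivative. If it is nonzero, (3.4) determines $\beta$. If it is zero, every limit is $Ax^2$ plus an affine function, and $H(x)=_{\mathscr D}2AVx$. Then $|A|\ne0$ is the same for all limits, and $\beta=\lambda$.

Thus $b_{\lfloor\lambda^2n\rfloor}/b_n$ has a positive finite limit for every $\lambda$. Hence $b_n$ is regularly varying and $\beta=\lambda^\rho$ for some $\rho$ [Bingham, Goldie and Teugels (1987), Section 1.9]. Since $b_n\to\infty$ and $b_n=O(n^{1/4})$, we have $0\le\rho\le1/2$, and $\kappa=0$ if $\rho<1/2$.

By Potter's bound, (3.5) now holds with $p=1/3$. So all limits are $O(|x|^{5/3})$ at infinity, and any two differ by an affine function. Equation (3.4) then says that $h''$ is homogeneous of degree $\rho-1$.

The homogeneous distributions of this degree on $\mathbb R$ are spanned by $x_+^{\rho-1}$ and $x_-^{\rho-1}$ if $\rho>0$. If $\rho=0$, they are spanned by the principal value of $1/x$ and the Dirac measure at $0$ [Gel'fand and Shilov (1964), Chapter I]. Two integrations give the stated form of $h$, up to an affine function. By (3.3), $H$ is distributed as $h(V+\cdot)-h(V)-h(\cdot)$.

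*Step 5: examples.* By (2.9) and the mean value theorem, it suffices to find $F$, $s_n$ and $b_n\to\infty$ such that $b_n\tau_n\to\kappa$ and $b_n\{R_n(s_nx)-x\}\to h(x)$ locally uniformly. We take $\xi=0$ and specify $F$ near $0$. Write $\ell(t):=\log(1/|t|)$.

For $\rho>0$ take $s_n=1/\nu_n$ and
$$\begin{aligned}
F(t)&=q+t+h(t),& b_n&=\nu_n^{\rho},&&\text{if }\rho<1/2,\\
F(t)&=q+t+h(t)/(\kappa\sigma),& b_n&=\kappa\sigma\nu_n^{1/2},&&\text{if }\rho=1/2,\ \kappa>0,\\
F(t)&=q+t+h(t)\ell(t),& b_n&=\nu_n^{1/2}/\log\nu_n,&&\text{if }\rho=1/2,\ \kappa=0.
\end{aligned}$$
For $\rho=0$ take
$$F(t)=q+\ell(t)^{-A_1}\{t+A_2|t|/\ell(t)\},$$
let $s_n\to0$ solve $\nu_ns_n\ell(s_n)^{-A_1}=1$, and put $b_n=\ell(s_n)$. Each of these functions is continuous and strictly increasing near $0$, and the required convergence follows on substituting $t=s_nx$. □

**Final remark.** A density equal to $1+|t-\xi|^{1/2}$ near $\xi$ violates (0.2). So the condition $\delta>1/2$ of Falk and Reiss cannot be replaced by $\delta=1/2$, and Theorem 3.1 exhibits the extra term in the limit. On the other hand, no density is needed. A continuous singular df with $F(\xi\pm1/j)=q\pm1/j$ for all large $j$ satisfies (0.2), so its bootstrap process is asymptotically Brownian and smoothing reduces the order of its error.

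Data-dependent bandwidths, signed kernels and resampling of fewer than $n$ observations are covered by Theorem 1.3(ii) and Theorem 2.1(v), that is, only in the locally uniform sense. For general estimators this restriction is unavoidable, since $\Gamma_n=G_{n,F}$ has no error at $F$ itself.
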